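\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{claim}{Claim}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cS{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{On the Price of Pre-conditioning in Distributed Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much ill-conditioning can be removed from a distributed optimization problem by communicating curvature. Several agents hold convex quadratic costs on $\R^d$, and a server must minimize their sum, whose condition number is $\kappa$. Each agent may send $bd^2$ bits in total, with $1\le b\le c\log\kappa$. We prove that in high dimension the optimal number of iterations for accuracy $\epsilon$ is
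\[
2^{-\Theta(b)}\sqrt{\kappa}\,\log(1/\epsilon).
\]
The lower bound holds for all randomized interactive algorithms, with arbitrary messages and unlimited computation. Thus $O(d^2)$ bits improve on Nesterov's method by at most a constant factor, and any polynomial improvement costs $\Omega(d^2\log\kappa)$ bits. Up to constant factors in bits and iterations, no iterative way of learning a pre-conditioner beats rounding the Hessians and sending them once. The main tool is a reduction of arbitrary protocols to free probability: $T$ messages, of any length, compute no more than words of length $T$ in algebras that are free over the publicly known matrices.
\end{abstract}

\section{Introduction}

We consider $m$ agents that communicate in synchronous iterations with a server. Agent $i$ holds a convex {\em local cost} $f^i:\R^d\to\R$, and the server seeks
\begin{equation}
x^*=\arg\min_{x\in\R^d}f(x),\qquad f=\sum_{i=1}^m f^i. \label{eq:opt}
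\end{equation}
If the {\em aggregate cost} $f$ has condition number $\kappa$, Nesterov's method~\cite{nesterov} needs $O(\sqrt\kappa\log(1/\epsilon))$ iterations and exchanges only vectors.

Chakrabarti, Gupta and Chopra~\cite{ipg} set out to reduce the effect of conditioning without asking the agents for their Hessians. Their Iteratively Pre-conditioned Gradient-descent (IPG) method learns a pre-conditioner $K(t)$ while it optimizes. On a quadratic with Hessian $I\preceq H\preceq\kappa I$, suitable parameters give $I-K(t)H=(I-H/\kappa)^t$. Hence $O(\sqrt{\kappa\log(1/\epsilon)})$ iterations suffice, but each of them carries $d^2$ numbers per agent. Other methods quantize the pre-conditioner~\cite{alimisis} or learn it from compressed corrections~\cite{fednl}.

There is a simple baseline for all such methods. Each agent rounds its Hessian to $b$ bits per entry and sends it once, which reduces the condition number to about $2^{-b}\kappa$. One may hope that interaction does much better, for instance by locating the few directions that slow the method down and spending precision only on them. We ask whether it can.

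The known lower bounds do not answer this question. Arjevani and Shamir~\cite{as} proved that $\Omega(\sqrt\kappa\log(1/\epsilon))$ iterations are needed under a span assumption, and asked for multi-round bounds without it. Their assumption-free bound covers one round and $d^2/128$ bits. The bounds in~\cite{tl,ka,vww,ghadiri} concern the total number of bits, and give no bound on iterations in terms of $\kappa$. The bounds in~\cite{bhsw,dem,shamir} count matrix-vector products, and say nothing once $d$ products are allowed. Moreover, with $\Theta(d^2)$ bits the server can predict a constant fraction of {\em every} matrix-vector product. A round-by-round argument of pointer-chasing type~\cite{nw} then loses a constant factor at each of $\sqrt\kappa$ steps.

\subsection{Summary of our contributions}

\begin{itemize}
\item We show that the baseline is optimal up to the constant in the exponent (Theorem~\ref{thm:main}). In high dimension this has the following consequences.
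\begin{itemize}
\item[-] With $O(d^2)$ bits, every algorithm needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ iterations. This answers the question of~\cite{as} for smooth strongly convex aggregate costs, even for budgets that allow whole matrices to be sent.
\item[-] For fixed $m$, $\epsilon$ and $\gamma\in(0,1/2)$, reaching $\kappa^{1/2-\gamma}$ iterations costs $\Theta(\gamma d^2\log\kappa)$ bits.
\end{itemize}
\item We reduce arbitrary protocols to short words in an amalgamated free product (Theorem~\ref{thm:red}). The reduction restricts neither the length of the messages nor the laws of the independent inputs. It plays the role for communication that the block Krylov reduction of~\cite{chewi} plays for queries.
\end{itemize}

The proof uses several known ideas. Revealing a little information to remove correlations is the idea of pinning~\cite{eldan}. Freeness that arises without rotational invariance was found for Gaussian matrices in~\cite{bbvh}. The resolvent expansion is a form of free subordination~\cite{biane,ms}. Our Fourier estimate is a Gaussian matrix version of the inner-product bound of~\cite{cg}. The upper bound is a standard argument; compare~\cite{disco,alimisis}.

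\section{Distributed algorithms with a bit budget}

\subsection{Steps in each iteration $t$}

We allow every algorithm of the following form, with public and private randomness.
\begin{itemize}
\item {\em Step 1:} The server broadcasts all earlier messages. This is free of charge.
\item {\em Step 2:} Each agent computes an arbitrary function of its local cost and of the broadcast.
\item {\em Step 3:} Each agent sends the result to the server in a prefix-free binary code.
\end{itemize}
Each agent sends at most $bd^2$ bits over the whole run. After $T$ iterations the server outputs $\hat x$.

\subsection{Optimal convergence guarantee}

\begin{assumption}\label{as:1}
Each $f^i$ is a convex quadratic with $\norm{\nabla f^i(0)}^2\le2\kappa$. The aggregate cost satisfies $I\preceq\nabla^2f\preceq\kappa I$ and $f(0)-f(x^*)\le1$.
\end{assumption}

These costs satisfy all the assumptions of~\cite{ipg}. Let $T_d(\kappa,b,\epsilon)$ be the least $T$ for which some algorithm guarantees $\E f(\hat x)-f(x^*)\le\epsilon$ under Assumption~\ref{as:1}.

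\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. If $m\ge15$, $1\le b\le c\log\kappa$ and $0<\epsilon\le c$, then for all sufficiently large $d$,
\[
2^{-Cb}\sqrt\kappa\,\log(1/\epsilon)\ \le\ T_d(\kappa,b,\epsilon)\ \le\ C\sqrt m\;2^{-b/2}\sqrt\kappa\,\log(1/\epsilon).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. It combines three results, which we state next. Constants $c,C$ may change from line to line.

\section{Ingredients of the lower bound}

\subsection{The hard instance}\label{sub:inst}

Let $n$ be a multiple of $5$, $r=n/5$, $0<\theta<1$, $k\ge1$ and $\lambda=k^{-2}$. For $i=1,\dots,5$ draw $X_i\in\R^{8n\times r}$, $Y_i\in\R^{8n\times n}$ and $W_i\in\R^{r\times n}$ with independent $\mathcal N(0,1/n)$ entries. Condition on $\norm{X_i},\norm{Y_i}\le4$ and on the singular values of $W_i$ lying in $[1/3,2]$. This event has probability tending to $1$. Put
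\[
Z_i=X_i^TY_i+\theta W_i .
\]
The variables are $x\in\R^n$, $y_i\in\R^{8n}$ and $z_i\in\R^r$, which makes $42n$ in total. {\em Team} $i$ consists of three agents, with costs
\[
\tfrac12\norm{y_i-Y_ix}^2,\qquad \tfrac12\norm{z_i-X_i^Ty_i}^2,\qquad \tfrac12\norm{z_i-Z_ix}^2 .
\]
One agent also receives $\theta^2(\frac\lambda2\norm x^2-e^Tx)$, where $e$ is an independent, public, uniformly random unit vector. Minimizing over all $y_i,z_i$ leaves
\begin{equation}
\theta^2\big(\tfrac12x^TR^{-1}x-e^Tx\big),\qquad R=\Big(\lambda I+\sum_{i=1}^5A_i\Big)^{-1},\qquad A_i=W_i^T(2I+X_i^TX_i)^{-1}W_i . \label{eq:red}
\end{equation}
So the server must approximate $Re$.

The first result says that a team needs $\Omega(n^2\log(1/\theta))$ bits before $W_i$ stops looking generic. Write $\tr=\frac1n\mathrm{Tr}$. For $M\succ0$, let $\Pi_M(W)$ be the orthogonal projection onto the range of $M^{-1/2}W^T$. Let $W^0$ be a fresh $r\times n$ matrix with independent $\mathcal N(0,1/n)$ entries.

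\begin{lemma}\label{lem:gen}
For each $\eta>0$ there is $C_\eta$ such that the following holds whenever $b\ge1$, $d\le43n$ and $\theta\le2^{-C_\eta b}$. Let $M\succ0$ and contractions $f,g\in\R^{n\times n}$ be functions of the messages, of $e$, of public randomness, and of $o(n^2)$ arbitrary further bits. Then, with probability tending to $1$, the projections $\Pi=\Pi_M(W_i)$ and $\Pi^0=\Pi_M(W^0)$ satisfy
\begin{equation}
|\tr(\Pi f\Pi g)-\tr(\Pi^0f\Pi^0g)|\le\eta . \label{eq:gen}
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:gen}.

\subsection{From protocols to words}

{\bf Notation:} Fix a sequence of dimensions $n\to\infty$ and a non-principal ultrafilter on it. All limits are taken along the ultrafilter.
\begin{itemize}
\item A {\em matrix}, {\em vector} or {\em scalar} now means a sequence of random $n\times n$ matrices, vectors or numbers whose norms are bounded by a constant. {\em Combinations} are finite and have such scalars as coefficients.
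\item Put $\norm x_2^2=\lim\E\tr(x^Tx)$. Matrices modulo those with $\norm x_2=0$ form a real von Neumann algebra, the tracial ultraproduct. On it, $\tr$ takes scalar values. An inequality between scalars means that it holds up to $o(1)$ in probability.
\item $\ip\cS$ is the von Neumann subalgebra generated by a set $\cS$ and by all scalars. The orthogonal projection $E_D$ onto such an algebra $D$ is a conditional expectation, and it preserves $\tr$.
\item Given algebras $N_i\supset D$, a {\em reduced word} of length $\ell\ge1$ is a product $a_\ell\cdots a_1$ with $a_j\in N_{i_j}$, $a_j\perp D$ and $i_j\ne i_{j+1}$. The $N_i$ are {\em free over} $D$ if all reduced words are orthogonal to $D$. Words with different index sequences are then orthogonal~\cite{ms}. We write $x^{(\ell)}$ for the component of $x$ of length $\ell$.
\end{itemize}

\begin{theorem}\label{thm:red}
Let five players hold independent data $\xi^1,\dots,\xi^5$, where $\xi^i$ determines a matrix $A_i\succeq0$. Let $R=(\lambda I+\sum_iA_i)^{-1}$, and let $e$ be an independent, public, uniformly random unit vector. The players speak in cyclic order for $T$ turns, with messages of any length, and a vector $\hat x$ is computed from the public information. Then there is an algebra $D$, containing the scalars, such that:
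\begin{enumerate}
\item each element of $D$ is represented by a function of the messages, $e$, public randomness and $o(n^2)$ further bits;
\item the algebras $\ip{D,A_i}$ are free over $D$;
\item $\lim\E\norm{\hat x-Re}^2\ge\sum_{\ell>T}\norm{R^{(\ell)}}_2^2$.
\end{enumerate}
\end{theorem}

One may think of $D$ as the set of all pre-conditioners that the messages make available. The theorem says that choosing them adaptively gives no advantage over receiving them at the start. The proof is in Appendices~\ref{app:two} and~\ref{app:red}. It remains to show that long words matter.

\begin{lemma}\label{lem:long}
There are absolute constants $\eta,k_0,c,C>0$ with the following property. Let $A_i$ and $R$ be as in~\eqref{eq:red}, with $k\ge k_0$. Suppose that the $\ip{D,A_i}$ are free over $D$, and that~\eqref{eq:gen} holds for all $i$, all positive invertible $M\in D$ and all contractions $f,g\in D$. Then
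\[
\norm{R^{(\ell)}}_2^2\ge c\,k^2\exp(-C\ell/k)\qquad\text{for all }\ell\ge1 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:long}.

\section{Summary}

Each bit per Hessian entry buys a constant factor in the condition number, and no algorithm gets more. The constants in the two exponents of Theorem~\ref{thm:main} do not match. Our lower bound uses fifteen agents, and we do not know whether two suffice. Since the proof uses compactness, it gives no explicit bound on how large $d$ must be.

\begin{thebibliography}{99}\small
\bibitem{ipg} K. Chakrabarti, N. Gupta, N. Chopra. On accelerating distributed convex optimizations. arXiv:2108.08670, 2021.
\bibitem{nesterov} Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. {\em Sov. Math. Doklady}, 1983.
\bibitem{alimisis} F. Alimisis, P. Davies, D. Alistarh. Communication-efficient distributed optimization with quantized preconditioners. {\em ICML}, 2021.
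\bibitem{fednl} M. Safaryan, R. Islamov, X. Qian, P. Richt\'arik. FedNL: Making Newton-type methods applicable to federated learning. arXiv:2106.02969, 2021.
\bibitem{as} Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. {\em NeurIPS}, 2015.
\bibitem{tl} J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. {\em J. Complexity}, 1987.
\bibitem{ka} D. Alistarh, J. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222, 2020.
\bibitem{vww} S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. {\em SODA}, 2020.
\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.
\bibitem{bhsw} M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. {\em COLT}, 2020.
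\bibitem{dem} M. Derezi\'nski, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{shamir} O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
\bibitem{nw} N. Nisan, A. Wigderson. Rounds in communication complexity revisited. {\em SIAM J. Comput.}, 1993.
\bibitem{chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. {\em FOCS}, 2023.
\bibitem{eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. {\em Probab. Theory Relat. Fields}, 2020.
\bibitem{bbvh} A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. {\em Invent. Math.}, 2023.
\bibitem{biane} P. Biane. Processes with free increments. {\em Math. Z.}, 1998.
\bibitem{ms} J. Mingo, R. Speicher. {\em Free Probability and Random Matrices}. Springer, 2017.
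\bibitem{cg} B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. {\em SIAM J. Comput.}, 1988.
\bibitem{disco} Y. Zhang, L. Xiao. DiSCO: Distributed optimization for self-concordant empirical loss. {\em ICML}, 2015.
\bibitem{sfrl} C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. {\em IEEE Trans. Inf. Theory}, 2018.
\bibitem{cs} B. Collins, P. \'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. {\em Comm. Math. Phys.}, 2006.
\end{thebibliography}

\appendix
\section{Supplemental material}

Throughout, $\Gamma,\Gamma_1,\Gamma_2,\dots$ are fresh matrices with independent $\mathcal N(0,1/n)$ entries.

\subsection{Proof of Lemma~\ref{lem:gen}}\label{app:gen}

We drop the index $i$. We may use unconditioned Gaussian matrices, extending the algorithm arbitrarily to the new inputs. Constants may depend on $\eta$, but not on $b$ or $\theta$.

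\paragraph{Step 1:} In this step we reduce to $\exp(O(n^2))$ Lipschitz tests.

Rescale $M$ so that its $r$-th smallest eigenvalue is $1$. Let $O$ be an orthonormal eigenbasis in increasing order of eigenvalues, and write $WO=[W'\ W'']$ with $W'$ square. If $W'$ is invertible, then in this basis the range of $\Pi_M(W)$ is the graph of $\Lambda''(W'^{-1}W'')^T\Lambda'$, where $\Lambda',\Lambda''$ are diagonal contractions. Replace $W'^{-1}$ by $W'^T\max(W'W'^T,\varrho)^{-1}$, and call the resulting projection $\Pi^\varrho$. Whether or not $W'$ is invertible, the two ranges share a subspace whose codimension is at most the number of eigenvalues of $W'W'^T$ below $\varrho$. Hence
\[
\tr(\Pi-\Pi^\varrho)^2\le2\psi,\qquad \psi:=\tr(2-W'W'^T/\varrho)_+ .
\]
For a fixed $O$ and Gaussian $W$, the Marchenko--Pastur law gives $\E\psi=O(\sqrt\varrho)+o(1)$. Fix $\varrho$ small.

On sets of bounded operator norm, both $\psi$ and $\tr(\Pi^\varrho f\Pi^\varrho g)$ are Lipschitz in $(W,O,\Lambda',\Lambda'',f,g)$ for the norm $\norm\cdot_F/\sqrt n$. We may therefore round the last five arguments to a point $S$ of a net of size $\exp(C_0n^2)$. It now suffices to show, for uniformly Lipschitz functions $\Phi_S$ and any constant $\eta'>0$, that $|\Phi_S(W)-\Phi_S(W^0)|\le\eta'$ with probability tending to $1$.

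Write $W=V+\sigma\Gamma$, where $\sigma$ is a small constant and $V$ is an independent Gaussian matrix with law $\gamma$. Let
\[
B_S=\Big\{V:\ \norm V\le3,\ \Big|\Phi_S(V)-\int\Phi_S\,d\gamma\Big|>\eta'/4\Big\}.
\]
Gaussian concentration gives $\gamma(B_S)\le\exp(-c_1n^2)$ for each fixed $S$. We will show that, if there are no further bits, then
\begin{equation}
\Pr\big(V\in B_S,\ \norm Z_F\le20\sqrt n\big)\le2\exp(-c_1n^2/2). \label{eq:bad}
\end{equation}
The same bound is immediate for $W^0$. Guessing the further bits costs a factor $\exp(o(n^2))$, so the lemma follows.

\paragraph{Step 2:} In this step we show that the algorithm only sees frequencies of nearly low rank.

Fix $e$, all coins and the inputs of the other teams. For each net point $S$, let $p_S(W)$ be the probability, given $W$, that $S$ is selected and $\norm Z_F\le20\sqrt n$. Then $\sum_Sp_S\le1$. Each $p_S$ is a sum of at most $2^{3bd^2}$ terms, one for each sequence of messages, of the form
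\begin{equation}
\E_{X,Y}\big[h_1(X)\,h_2(Y)\,h_3(X^TY+\theta W)\big]. \label{eq:rect}
\end{equation}
The $h_j$ are indicators, and $\int h_3^2\le(C/n)^{rn/2}$ by the volume of the ball.

By Plancherel's theorem, the kernel $\exp(\mathrm isxy)$ has norm at most $\min(1,s^{-1/2})$ on $L^2$ of the standard Gaussian measure. Let $\Xi\in\R^{r\times n}$ have singular values $s_j$. Taking tensor products gives
\[
|\chi(\Xi)|\le\prod_j\max(1,s_j)^{-4n},\qquad \chi(\Xi):=\E\big[h_1(X)h_2(Y)\exp(\mathrm in\ip{\Xi,X^TY})\big].
\]
Call $\Xi$ {\em high} if at least $\delta n$ of the $s_j$ exceed $\theta^{-1/2}$. For such $\Xi$,
\[
|\chi(\Xi)|^2\le\theta^{2\delta n^2}\,4^{rn}\det(I+\Xi\Xi^T)^{-2n}.
\]
The normalizing constant of the matrix $t$-distribution is
\[
\int\det(I+\Xi\Xi^T)^{-2n}d\Xi=\pi^{rn/2}\prod_{j=0}^{r-1}\frac{\Gamma(3n/2-j/2)}{\Gamma(2n-j/2)}\le(\pi/n)^{rn/2},
\]
where $\Gamma(\cdot)$ is Euler's function. Apply Fourier inversion to~\eqref{eq:rect}; the Plancherel factor is $(n/2\pi)^{rn}$. By Cauchy--Schwarz, the high frequencies have total mass at most $C^{n^2}\theta^{\delta n^2}$.

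Put $\tilde p_S(V)=\E p_S(V+\sigma\Gamma)$ and $\omega=\exp(-C_0n^2)$. Take the square root of the density of $\sigma\Gamma$, cut off its Fourier transform outside a ball, and square the result. By the Gaussian tail bound, this gives a kernel within $\omega$ of that density in $L^1$. The kernel has mass at most $1$, and its frequencies $n\Xi'$ satisfy $\norm{\Xi'}_F\le C_1\sqrt n$, where $C_1$ depends only on $\sigma$ and $C_0$.

Convolve $p_S$ with this kernel and discard the high frequencies, noting that $\Xi'=\theta\Xi$. If $\theta\le2^{-Cb}$ with $C=C(\delta)$ large, we obtain a function $q_S$ with $\norm{q_S-\tilde p_S}_\infty\le2\omega$. It is a superposition of waves $\exp(\mathrm in\ip{\Xi',V})$ whose nuclear norms satisfy
\[
\norm{\Xi'}_*\le(C_1\sqrt\delta+\sqrt\theta)\,n .
\]

\paragraph{Step 3:} In this step we deduce that $\tilde p_S$ has no high peaks.

Let $\norm V,\norm{V'}\le3$ and $V_s=(1-s)V'+sV$. The function $s\mapsto q_S(V_s)$ is bounded by $2$ on $\R$, and has exponential type at most $L=6(C_1\sqrt\delta+\sqrt\theta)n^2$. Let $J=\lceil\alpha n^2\rceil$, with $\alpha$ a small constant. By Bernstein's inequality, the Taylor polynomial of degree $J$ has error at most $2L^{J+1}/(J+1)!$ on $[0,1]$. This is at most $\omega$ if $\delta$ and $\theta$ are small in terms of $\alpha,C_0,C_1$. Lagrange interpolation at the nodes $s_j=j\alpha/J$, $0\le j\le J$, gives
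\[
\tilde p_S(V)\le(6/\alpha)^J\Big(\sum_j\tilde p_S(V_{s_j})+6\omega\Big).
\]
Average over $V'\sim\gamma$ restricted to $\norm{V'}\le3$, an event of probability at least $1/2$. For $V'\sim\gamma$ and $s\le\alpha$, the law of $V_s$ has density at most $\exp(C\alpha n^2)$ with respect to $\gamma$. Choosing $\alpha$ small in terms of $c_1$, we obtain
\[
\tilde p_S(V)\le\exp(c_1n^2/2)\Big(\int\tilde p_S\,d\gamma+\omega\Big).
\]
Integrating over $B_S$ and summing over $S$ proves~\eqref{eq:bad}. \qed

\subsection{Two lemmas on independent matrices}\label{app:two}

Let $\cH,\G\supset\F$ be $\sigma$-fields that are independent given $\F$. We use three notions.
\begin{itemize}
\item An $\cH$-measurable matrix $a$ is {\em hidden} if $\norm{\E[a\mid\F,\zeta]}_2=0$ for every $\zeta$ that is generated from $\cH$ and fresh noise and has mutual information $I(\cH;\zeta\mid\F)=o(n^2)$.
\item A $\G$-measurable matrix $o$ is {\em spread} if $\tr(o^Ty)\to0$ in probability for every $\F$-measurable matrix $y$.
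\item A vector $u$ is {\em diffuse given} $\F$ if for every $\varepsilon>0$ there are a constant $C$ and a random $\tilde u$, not necessarily bounded, with $\lim\E\norm{u-\tilde u}^2\le\varepsilon$ and
\begin{equation}
\E[\rho(\tilde u)^4\mid\F]\le C\,\E\rho(z)^4\quad\text{for all seminorms }\rho,\qquad z\sim\mathcal N(0,I/n). \label{eq:diff}
\end{equation}
\end{itemize}

Suppose $o$ is spread. Let $\mu,y$ be a top eigenpair of its second-moment operator given $\F$, for the inner product $\tr(x^Tx')$. The matrix $\mu y=\E[o\tr(o^Ty)\mid\F]$ is bounded, and testing against it gives $\E\mu^3\to0$. Hence $\tr(o^To')\to0$ for every matrix $o'$ that is independent of $o$ given $\F$.

Inequality~\eqref{eq:diff} implies $\E[\tilde u\tilde u^T\mid\F]\preceq CI/n$. So a diffuse $u$ satisfies $\ip{v,u}\to0$ for every $\F$-measurable vector $v$. Also, $\E\norm{yu}$ is small whenever $y$ is $\F$-measurable with bounded operator norm and small $\norm y_2$. A diffuse vector remains diffuse given any smaller $\sigma$-field.

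\begin{lemma}\label{lem:trace}
If $a_1,\dots,a_q$ are hidden and $o_1,\dots,o_q$ are spread, then $\tr(a_1o_1\cdots a_qo_q)\to0$ in probability.
\end{lemma}

\begin{proof}
We use induction on $q$, for all $\G$ at once. A prime denotes a copy in which $\G$ is resampled given $\F$. For a segment $N=o_1a_2o_2\cdots a_po_p$ we have
\begin{equation}
\tr(N^TN')\to0, \label{eq:seg}
\end{equation}
provided that $p=1$ or that the lemma holds for $2p-2$. Indeed, for $p\ge2$ this is the trace of a cyclic word with $2p-2$ hidden letters, and the merged letters $o_1^To_1'$ and $o_p'o_p^T$ are spread.

Let $x=o_1a_2\cdots a_qo_q$, $\varphi=\tr(a_1x)$ and $\Phi=\E_\G[\varphi x]$, where $\E_\G$ averages over $\G$ given $\F$. Then $\E\varphi^2=\E\tr(a_1\Phi)$. A hat denotes the same object with each $a_j$ replaced by $\hat a_j=a_j+\sigma\Gamma_j$. For fixed $\sigma$, the difference $\hat\varphi-\varphi$ is $O(1/n)$ in every $L^p$. The difference $\hat x-x$ is a sum of terms $\sigma^jN_0\Gamma N_1\cdots\Gamma N_j$ with $j\ge1$, independent noises, and segments $N_l$. Since $\E\Gamma^Ty\Gamma=\tr(y)I$,
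\[
\norm{\E_\G[\varphi N_0\Gamma N_1\cdots\Gamma N_j]}_2^2=\lim\E\Big[\varphi\varphi'\prod_l\tr(N_l^TN_l')\Big].
\]
Some segment has $p\le q/2$ spread letters, so this vanishes by~\eqref{eq:seg}. Thus $\norm{\hat\Phi-\Phi}_2=0$, and this remains true if $\sigma\to\infty$ slowly enough. Now $\hat\Phi$ is a function of $\F$ and $\zeta=(\hat a_j)_j$, and $I(\cH;\zeta\mid\F)\le Cn^2/\sigma^2$. Since $a_1$ is hidden, $\E\tr(a_1\hat\Phi)\to0$.
\end{proof}

In particular,~\eqref{eq:seg} holds for all $p$. In the next lemma, the spread letters may depend on $u$ in any way.

\begin{lemma}\label{lem:vec}
Let $u$ be $\G$-measurable and diffuse given $\F$. Let $a_1,\dots,a_q$ be hidden, let $o_1,\dots,o_{q-1}$ be spread, and let $o_q$ be $\G$-measurable. Then $y=o_qa_q\cdots o_1a_1u$ is diffuse given $\G$.
\end{lemma}

\begin{proof}
{\bf Step 1:} We show that $\E[y\mid\G]\to0$. After transposing and renaming the letters, it suffices to prove that $\E\ip{\tilde u,a_1x}\to0$. Here $x=o_1a_2\cdots a_qv_0$, the vector $v_0$ is $\G$-measurable, and $\tilde u$ satisfies~\eqref{eq:diff}. We may generate $\tilde u$ from $(\F,u)$ and fresh noise, and include it in $\G$. The expectation equals $\E\tr(a_1^T\Phi)$ with $\Phi=n\E_\G[\tilde ux^T]$. By Bessel's inequality, $\norm\Phi_2\le C$.

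Consider the finitely many suffixes $v=o_ja_{j+1}\cdots v_0$ of $x$, including $v_0$. The sum of the matrices $\E_\G[vv^T]$ has bounded trace. Round the projection onto its top $\lceil\sqrt n\rceil$ eigenvectors to a projection $P$ in a $1/n$-net, and put $Q=I-(1-1/n)P$. Then $\norm{\E_\G[Qvv^TQ]}\to0$ for each suffix. Let $\hat a_j=a_j+\sigma\Gamma_jQ$ and $\zeta=(Q,\hat a_2,\dots,\hat a_q)$. Then
\[
I(\cH;\zeta\mid\F)\le Cn^2/\sigma^2+O(n^{3/2}\log n).
\]
As in Lemma~\ref{lem:trace}, it suffices to show that $\norm{\hat\Phi-\Phi}_2=0$ for fixed $\sigma$.

A term of $\hat x-x$ has the form $\sigma^jN_1\Gamma N_2\cdots N_j\Gamma\,Qv$, where $N_1$ is a segment. Condition on $\cH$ and average over the noise. The squared norm of the corresponding term of $\hat\Phi-\Phi$ is $\sigma^{2j}S$, where
\[
S=n\norm{\E_\G[\tilde u\otimes N\otimes Qv]}^2,\qquad N=N_1\otimes\dots\otimes N_j,
\]
and matrices carry the inner product $\tr(x^Tx')$. Let $\mu$ be the larger of the norms of the second-moment operators of $N$ and of $Qv$. It is bounded, and $\mu\to0$ in probability by~\eqref{eq:seg} and the choice of $Q$.

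View $\Psi_l=n\E_\G[\tilde u_l\,N\otimes Qv]$ as an operator, and put $\Psi(z)=\sum_lz_l\Psi_l$. The operators $\frac1n\sum_l\Psi_l\Psi_l^T$ and $\frac1n\sum_l\Psi_l^T\Psi_l$ have trace $S$. By Bessel's inequality they have norm at most $C\mu$. Wick's formula therefore gives $\E\,\mathrm{Tr}(\Psi(z)^T\Psi(z))^2\le C\mu S$ for $z\sim\mathcal N(0,I/n)$. By~\eqref{eq:diff},
\[
S=\E_\G\ip{\Psi(\tilde u),N\otimes Qv}\le C\,\E_\G\norm{\Psi(\tilde u)}\le C(\mu S)^{1/4}.
\]
So $S\le C\mu^{1/3}\to0$, as required.

{\bf Step 2:} Now let $\hat a_j=a_j+\sigma\Gamma_j$ for all $j$, and $\zeta=(\hat a_j)_j$. If $\sigma\to\infty$ with $n$, all hypotheses remain true after adjoining $\zeta$ to $\F,\G,\cH$. Step 1 then gives $\E[y\mid\G,\zeta]\to0$. Hence, given $\varepsilon$, some fixed $\sigma$ has $\lim\E\norm{\E[y\mid\G,\zeta]}^2\le\varepsilon$. Since $\hat y$ is $(\G,\zeta)$-measurable,
\[
\tilde y:=y-\E[y\mid\G,\zeta]=\E[\hat y-y\mid\G,\zeta]-(\hat y-y).
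\]
By Jensen's inequality it suffices to verify~\eqref{eq:diff}, given $\G$, for
\[
\hat y-y=\sigma\sum_j(o_qa_q\cdots o_j)\,\Gamma_ju_j,\qquad u_j=o_{j-1}\hat a_{j-1}\cdots\hat a_1u .
\]
Given everything except $\Gamma_j$, the $j$-th term is a centered Gaussian vector with covariance at most $C\norm{u_j}^2I/n$. Moreover, $\E[\norm{u_j}^4\mid\G]\le C$. This proves~\eqref{eq:diff}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:red}}\label{app:red}

Add five empty turns $-4,\dots,0$, and let $e$ be published at the start of turn $1$. Add five turns $T+1,\dots,T+5$ in which the players publish their matrices $A_i$. Let $i(t)$ be the speaker at turn $t$, and let $\F_t$ be the public information after that turn. Each message depends on the data of only one player, so the $\xi^i$ are independent given $\F_t$. For $t\le T$, player $i(t)$ is silent during the next four turns. Hence
\[
\cH_t=\sigma(\F_t,\xi^{i(t)})\qquad\text{and}\qquad\G_t=\sigma\big(\F_{t+4},\,e,\,(\xi^j)_{j\ne i(t)}\big)
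\]
are independent given $\F_t$.

\paragraph{Step 1:} In this step we publish everything that is cheap to publish.

A {\em refinement} draws fresh public randomness at each turn and lets the speaker append $o(n^2)$ bits. The original messages are unchanged. Every increasing sequence of refinements has a common refinement: use the $j(n)$-th one, with $j(n)\to\infty$ slowly. Write $\ip{\F_t}$ for the algebra generated by the $\F_t$-measurable matrices.

We construct a refinement, whose $\sigma$-fields we again call $\F_t$. We also construct increasing countable sets $\cS_t$ of $\F_t$-measurable matrices, closed under products and transposes, with $I\in\cS_t$ and with $A_{i(t)}\in\cS_t$ for $t>T$. With $D_t=\ip{\cS_t}$ and $N=D_{T+5}$, they have two properties.
\begin{itemize}
\item[(P1)] If $x\in N$ and $x\perp D_t$, then $x\perp\ip{\F_t'}$ for every further refinement $(\F'_t)$.
\item[(P2)] The traces of all monomials in $A_{i(t)}$ and $\cS_t$ are $\F_t$-measurable up to $o(1)$.
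\end{itemize}
For given $x$ and $t$, the norm of the projection of $x$ onto $\ip{\F_t}$ is bounded and increases under refinement. Refine repeatedly, coming within $1/j$ of the current supremum at the $j$-th attempt, and pass to a common refinement. After that, no refinement changes the projection. Do this for all $t$ and all $x$ in the current $\cS_{T+5}$. Each projection lies in the algebra generated by countably many $\F_t$-measurable matrices; add these to $\cS_s$ for $s\ge t$. Then let the speakers publish the traces in (P2) to precision $1/n$. Repeat the whole procedure countably often, and take unions and a common refinement. This gives (P1) and (P2).

Put $D=D_T$. Its elements are limits of combinations of $\cS_T$, whose coefficients can be rounded to a slowly growing number of bits. This proves statement~1.

\paragraph{Step 2:} In this step we prove freeness.

Call a matrix {\em $t$-public} if it is $\F_t$-measurable and lies in $D_t$. Call it {\em $t$-inside} if it is a polynomial in $A_{i(t)}$ and $t$-public matrices. Call it {\em $t$-outside} if it is $\G_t$-measurable and lies in $N$.

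For any $x$, the element $E_{D_t}x$ is a $\norm\cdot_2$-limit of uniformly bounded combinations of $\cS_t$ whose coefficients are continuous functions of the traces $\tr(xy)$ and $\tr y$, $y\in\cS_t$. To see this, use ridge regression on finitely many elements of $\cS_t$, and then clip the singular values by a polynomial. So, with suitable representatives, $E_{D_t}$ maps $t$-outside matrices to $t$-outside ones, and $s$-public matrices to $s$-public ones for $s\ge t$. By (P2) it maps $t$-inside matrices to $t$-public ones.

Relative to any further refinement, a $t$-outside matrix orthogonal to $D_t$ is spread, by (P1). A $t$-inside matrix orthogonal to $D_t$ is hidden. For this we use the strong functional representation lemma~\cite{sfrl}: if $I=I(\xi;\zeta)$, then $\zeta$ can be realized as a function of $\xi$ and of an independent variable $\omega$, with $H(\zeta\mid\omega)\le I+\log_2(I+1)+4$. Apply it conditionally on the public information, with $\omega$ public. It shows that a refinement can publish any $\zeta$ of information $o(n^2)$, except with probability $o(1)$. Then (P1) applies.

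By Lemma~\ref{lem:trace} and cyclicity of the trace, the algebras generated by the $t$-inside and the $t$-outside matrices are free over $D_t$. Define a {\em $t$-word} to be a product
\[
o_qa_q\cdots o_1a_1,\qquad q\ge1,
\]
in which the $a_j$ are $t$-inside, the $o_j$ are $t$-outside, and all letters except possibly $o_q$ are orthogonal to $D_t$. By freeness, a $t$-word is orthogonal to the algebra of the $t$-outside matrices.

Fix a time $\tau$ with $0\le\tau\le T+4$, and a player whose latest turn up to $\tau$ is $s\le T$. A {\em block} of this player is a product $Uy$, where $U$ is an $s$-word with $\tau$-public outside letters and $y$ is $\tau$-public. The block is {\em flush} if $y=I$. Blocks of player $i$ are orthogonal to $D_\tau$, and together with $D_\tau$ they span a dense subspace of $\ip{D_\tau,A_i}$. A player whose latest turn exceeds $T$ has $A_i\in D_\tau$ and needs no blocks.

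A {\em chain} is a product of blocks in which neighbors belong to different players. Every chain is orthogonal to $D_\tau$, by induction on the number of players that occur in it. Indeed, choose one of these players, with latest turn $s$. The maximal runs of blocks of other players are $s$-outside, and by induction they are orthogonal to $D_\tau\supset D_s$. So the chain is an $s$-word times an $s$-outside matrix, and it is therefore orthogonal to $D_\tau$. Taking $\tau=T$ proves statement~2.

The same argument shows that a chain whose rightmost block is flush is an $s$-word, where $s$ is the latest turn of that block's player. Conversely, take $\tau=t+4$, and consider a $t$-word with outside letters in $\ip{D_\tau,(A_j)_{j\ne i(t)}}$. Approximate each outside letter by a combination of public matrices and of chains of the other players. This shows that the word is a limit of combinations of chains that end on the right in a flush block of player $i(t)$.

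\paragraph{Step 3:} In this step we expand $R$ turn by turn.

For each $t\le T$ we keep a finite {\em list} of pairs $(U,F)$, where $U$ is a $t$-word and $F$ is a matrix with a {\em date}. To start, approximate $R$ by a combination of $0$-public matrices and of chains at time $0$. Write each chain as $UF$, where $U$ ends in a flush block and $F$ is $0$-public. Put $(U,F)$ in the list of the corresponding turn $t\le0$. All these $0$-public matrices get date $0$.

Now process the lists in the order $t=-4,\dots,T$. For a pair $(U,F)$ in list $t$, use Step 2 to approximate $U$ by a combination of chains $\beta_p\cdots\beta_1$ at time $t+4$, with $\beta_1$ a flush block of player $i(t)$.
\begin{itemize}
\item If $p=1$, the term $\beta_1F$ is finished, and gets date $t+5$.
\item If $p\ge2$, write $\beta_2=\beta_2'y$ with $\beta_2'$ flush. Give $y\beta_1F$ date $t+5$, and put the pair $(\beta_p\cdots\beta_3\beta_2',\ y\beta_1F)$ in list $s$. Here $s\in\{t+1,\dots,t+4\}$ is the latest turn of the player of $\beta_2$.
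\end{itemize}
This yields an exact identity of matrices,
\begin{equation}
R=P_{\le T}+P_{>T}+\Delta+\sum_{t=-4}^T\Delta_t . \label{eq:exp}
\end{equation}
The matrices $P_{\le T}$ and $P_{>T}$ are combinations of finished terms with dates at most $T$ and greater than $T$, respectively. The matrix $\Delta$ is the initial error, and $\Delta_t$ is a combination of $t$-words times matrices $F$ of list $t$. All errors can be made as small as we wish in $\norm\cdot_2$.

A matrix of date $s\le T$ is a product of at most $s$ factors from the algebras $\ip{D,A_i}$ and of an element of $D$. Hence $P_{\le T}$ has no component of length greater than $T$.

\paragraph{Step 4:} The matrices in~\eqref{eq:exp} depend on $e$. In this step we show that they nevertheless act on $e$ as on an independent vector.

Let $e'$ be a fresh uniformly random unit vector. Refine once more: draw $e'$ at the start of turn $1$, and at each turn $s\ge1$ publish $Fe$ and $Fe'$, to precision $o(1)$, for all $F$ of date $s$. The speaker can compute these from her own matrix and from vectors already published, and this takes $O(n\log n)$ bits. Let $\F'_t,\G'_t$ be the new $\sigma$-fields, with $e'$ included in $\G'_t$. We say that matrices $x,x'$ {\em match} if
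\[
\ip{xe,x'e}-\ip{xe',x'e'}\to0\quad\text{in probability}.
\]
All our matrices are independent of $e'$, so the second term is $\tr(x^Tx')+o(1)$.

The matrices $F$ of list $t$ have date in $\{t+1,\dots,t+4\}$, or date $0$ if $t\le0$. Vectors of date $0$ are diffuse given $\F_0'$. By induction and Lemma~\ref{lem:vec}, we obtain the following.
\begin{itemize}
\item The vectors $Fe,Fe'$ of list $t$ are diffuse given $\F'_t$, and $\G'_t$-measurable up to $o(1)$.
\item Any $t$-word applied to one of them is diffuse given $\G'_t$.
\item In particular, vectors of date $s\ge1$ are diffuse given $\G'_{s-5}$, which contains $\F'_{s-1}$, $e$ and $e'$. So vectors of different dates are asymptotically orthogonal.
\end{itemize}

\begin{claim}
If $U,U'$ are $t$-words and $F,F'$ occur in list $t$, then $UF$ and $U'F'$ match.
\end{claim}

\begin{proof}
We use induction on $t$. First, $F$ and $yF'$ match for every $t$-public $y$. If the dates differ, both inner products tend to $0$ by diffuseness. If both dates are $0$, the matrices are independent of $e$. If both dates equal $s\ge1$, this is the claim for $s-5<t$.

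Let $(u,u')$ be either $(Fe,F'e)$ or $(Fe',F'e')$. Write $U=oaV$ and $U'=o'a'V'$, where each of $V,V'$ is the identity or a shorter $t$-word. We reduce $\ip{aVu,\,o^To'\,a'V'u'}$ in the same way in both cases.

Split $o^To'=o^\circ+\bar o$ with $\bar o=E_{D_t}(o^To')$. The product $V^Ta^To^\circ a'V'$ is a $t$-word and $u$ is $\G_t'$-measurable, so the term with $o^\circ$ tends to $0$. The vector $a'V'u'$ is diffuse given $\G'_t$. So we may replace $\bar o$, with arbitrarily small error, by a bounded combination of matrices $y\in\cS_t$ with $\G_t$-measurable coefficients.

For each such $y$, split $a^Tya'=a^\circ+\bar y$, where $\bar y$ is $t$-public and $a^\circ\perp D_t$. Again $V^Ta^\circ V'$ is a $t$-word, and its term tends to $0$. What remains is $\ip{Vu,\bar yV'u'}$. If $V=V'=I$, the first paragraph applies. If exactly one of them is $I$, the term tends to $0$. Otherwise we repeat the reduction on the shorter words.
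\end{proof}

By the claim, $\lim\E\norm{\Delta_te}^2=\norm{\Delta_t}_2^2$. The same holds for $\Delta$, which is a combination of matrices independent of $e$. It holds for $P_{>T}$ by the claim and the orthogonality of different dates. Vectors of date greater than $T$ are asymptotically orthogonal to $\hat x$ and to all vectors of date at most $T$. Hence
\[
\lim\E\norm{(P_{\le T}+P_{>T})e-\hat x}^2\ge\norm{P_{>T}}_2^2 .
\]
By~\eqref{eq:exp}, $P_{>T}$ is arbitrarily close to $R-P_{\le T}$, whose squared norm is at least $\sum_{\ell>T}\norm{R^{(\ell)}}_2^2$. Letting the errors tend to $0$ proves statement~3. \qed

\subsection{Proof of Lemma~\ref{lem:long}}\label{app:long}

Write $E=E_D$. Each $A_i$ has a range projection of trace $1/5$, and its non-zero spectrum lies in $[c,C]$. Since $\sum_iA_i\succeq\frac1{18}\sum_iW_i^TW_i$, the Marchenko--Pastur law for square matrices gives
\begin{equation}
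\lambda\tr R\le C/k . \label{eq:mp}
\end{equation}

\paragraph{Step 1:} In this step we expand the resolvent.

Let $G=ER$, let $R_i$ be the conditional expectation of $R$ onto $\ip{D,A_i}$, and put $M_i=R_i^{-1}-A_i$ and $\Sigma_i=G^{-1}-M_i$. We claim that $M_i\in D$, that $G^{-1}=\lambda+\sum_i\Sigma_i$, and that
\begin{equation}
R^{(\ell)}=\sum_{i_j\ne i_{j+1}}(R_{i_\ell}-G)G^{-1}(R_{i_{\ell-1}}-G)\cdots G^{-1}(R_{i_1}-G). \label{eq:scat}
\end{equation}
For large $\lambda$, the contraction principle gives bounded $\Sigma_i\in D$ solving
\[
\Sigma_i=\big(E(A_i+M_i)^{-1}\big)^{-1}-M_i,\qquad M_i=\lambda+\sum_{j\ne i}\Sigma_j .
\]
Expand $R$ around $(\lambda+\sum_i\Sigma_i)^{-1}$ in powers of the $A_i-\Sigma_i$, and group equal neighboring indices. This gives the products in~\eqref{eq:scat}. They are reduced words, so freeness identifies $G$ and $R_i$ as the stated conditional expectations. All the claimed identities are analytic in $\lambda$, and so they hold for every $\lambda>0$. The argument applies to any number of positive elements that are free over any algebra.

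From $R\preceq(\lambda+A_i)^{-1}$ we get $M_i\succeq\lambda$. From $G=ER_i\preceq M_i^{-1}$ we get $\Sigma_i\succeq0$. Define
\[
\phi_i=1-M_i^{1/2}R_iM_i^{1/2},\qquad \bar\phi_i=E\phi_i,\qquad s_i=\bar\phi_i-\phi_i,\qquad w_i=\bar\phi_i(1-\bar\phi_i).
\]
Then $0\preceq\phi_i\preceq\Pi_i:=\Pi_{M_i}(W_i)$ and $\tr\phi_i=\tr(A_iR_i)=\tr(A_iR)$. These five traces sum to $1-\lambda\tr R$, so~\eqref{eq:mp} gives
\begin{equation}
\tr(\Pi_i-\phi_i)\le C/k,\qquad \tr(M_i\bar\phi_i)=\tr(A_i-A_iR_iA_i)\le\norm{A_i}\big(\tfrac15-\tr\phi_i\big)\le C/k . \label{eq:loss}
\end{equation}
In particular, $w_i-Es_i^2=E\phi_i(1-\phi_i)$ is positive and has trace at most $C/k$.

\paragraph{Step 2:} In this step we show that each letter loses only $O(1/k)$ of a suitable energy.

For a tuple $g=(g_i)$ of positive elements of $D$, put
\[
\Omega_i=E[s_ig_is_i],\qquad (\mathcal Tg)_i=\sum_{j\ne i}J_{ij}\Omega_jJ_{ji},\qquad J_{ij}=M_i^{-1/2}G^{-1}M_j^{-1/2}.
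\]
The map $\mathcal T$ is linear and monotone. Since $R_i-G=M_i^{-1/2}s_iM_i^{-1/2}$, equation~\eqref{eq:scat} and freeness give
\begin{equation}
\tr\big(R^{(\ell)}R^{(\ell)T}\big)=\sum_i\tr(M_i^{-1}\Omega_i)\qquad\text{for }g=\mathcal T^{\ell-1}(M_1^{-1},\dots,M_5^{-1}). \label{eq:norm}
\end{equation}
Call $g$ {\em admissible} if $g_i\preceq1$ for all $i$, and define its energy as $\mathcal E(g)=\sum_i\tr(w_ig_i)$. We have $M_j^{-1/2}w_jM_j^{-1/2}=G-GM_jG=G\Sigma_jG$, and therefore
\[
\sum_{j\ne i}J_{ij}w_jJ_{ji}=1-\lambda M_i^{-1}.
\]
So any positive $\Omega_j\preceq w_j$ produce an admissible tuple, whose energy is
\begin{equation}
\sum_j\big(\tr\Omega_j-\lambda\tr(M_j^{-1}\Omega_j)\big)\ge\sum_j\tr\Omega_j-C/k . \label{eq:junc}
\end{equation}
Here we used $\tr(M_j^{-1}w_j)\le\tr G$ and~\eqref{eq:mp}. If $g$ is admissible, then $\Omega_i\preceq w_i$ and $\tr\Omega_i\ge\tr(w_ig_i)-C/k$. Hence $\mathcal Tg$ is admissible and
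\begin{equation}
\mathcal E(\mathcal Tg)\ge\mathcal E(g)-C/k . \label{eq:energy}
\end{equation}
For admissible $g$, we also have $\Omega_i\preceq\bar\phi_i$. So Cauchy--Schwarz and~\eqref{eq:loss} give
\begin{equation}
\tr(M_i^{-1}\Omega_i)\ge ck(\tr\Omega_i)^2 . \label{eq:euc}
\end{equation}

\paragraph{Step 3:} In this step we use~\eqref{eq:gen} to show that $w_i$ is large.

Let $B_i=G^{1/2}M_iG^{1/2}\preceq1$, so that $\sum_iB_i=4+\lambda G$. Let $Q_i=1-\Pi_{G^{-1}}(W_i)$. This is the kernel projection of $G^{1/2}A_iG^{1/2}$, and it has trace $4/5$. Let $x_i=Q_iB_iQ_i$, regarded as an operator on the range of $Q_i$. The variational formula for the inverse gives
\[
x_i^{-1}\preceq(G^{1/2}A_iG^{1/2}+B_i)^{-1}=G^{-1/2}R_iG^{-1/2},
\]
and so $\tr x_i^{-1}\le1$. By~\eqref{eq:gen}, we may replace every $Q_i$ in $\tr(Q_iB_i)$ by the same projection $1-\Pi_{G^{-1}}(W^0)$. This gives $\sum_i\tr x_i\le16/5+5\eta+C/k$. Therefore
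\[
\sum_i\tr\big((x_i-\tfrac45Q_i)^2x_i^{-1}\big)\le\tfrac{16}5-\tfrac{32}5+\tfrac{16}5+5\eta+C/k=5\eta+C/k .
\]
If $\eta$ and $1/k$ are small, the spectrum of $x_i$ lies in $[3/4,5/6]$, except for a spectral projection of trace at most $0.005$. By the min-max principle, the spectral projection of $B_i$ for this interval has trace at least $2(0.795)-1=0.59$. Now $B_i$ is orthogonally equivalent to $M_i^{1/2}GM_i^{1/2}=1-\bar\phi_i$. Hence
\begin{equation}
p_i:=\mathbf 1[w_i\ge1/8]\quad\text{satisfies}\quad\tr p_i\ge0.59 . \label{eq:rank}
\end{equation}

\paragraph{Step 4:} In this step we show that, for $0\preceq f,g\preceq1$ in $D$,
\begin{equation}
\tr(fs_igs_i)\ge\tr(w_if)\tr(w_ig)-\eta',\qquad\eta'=C(\sqrt\eta+k^{-1/2}). \label{eq:mix}
\end{equation}
The projection $q$ onto the row space of $W^0$ is free from $D$ over the scalars, by asymptotic freeness of Haar orthogonal matrices~\cite{cs}. For $t>0$, let $\phi=1-M_i^{1/2}(M_i+tq)^{-1}M_i^{1/2}$ and $s=E\phi-\phi$. Apply~\eqref{eq:scat} over the scalars to the pair $M_i-\lambda$ and $tq$, and collect the optional first and last letters that involve $M_i$. This gives $s=aya$, where $a$ is a function of $M_i$ and $y$ is a sum of reduced words that begin and end with $q-\frac15$.

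By freeness, $E[yhy]=\tr(h)\tr(y^2)$ for $h\in D$. With $v=Es^2$, it follows that
\[
\tr(v)\tr(fsgs)=\tr(vf)\tr(vg),
\]
and so $\tr(fsgs)\ge\tr(vf)\tr(vg)$. Let $t\to\infty$. Then $\phi\to\Pi^0=\Pi_{M_i}(W^0)$ and $v\to E\Pi^0(1-E\Pi^0)$.

It remains to compare $\phi_i$ with $\Pi^0$. Testing~\eqref{eq:gen} against $E\Pi_i-E\Pi^0$ and $1$ gives $\tr(E\Pi_i-E\Pi^0)^2\le\eta$. By~\eqref{eq:loss}, $\tr(\Pi_i-\phi_i)^2\le C/k$. Finally, $\tr(fs_igs_i)=\tr(f\phi_ig\phi_i)-\tr(f\bar\phi_ig\bar\phi_i)$. One more use of~\eqref{eq:gen} proves~\eqref{eq:mix}.

\paragraph{Step 5:} In this step we restore the lost energy, at the price of a constant factor.

Let $g$ be admissible with $\mathcal E(g)\ge0.01$, and let $\beta=10^{-5}$. Write $\Omega_i=w_i^{1/2}h_iw_i^{1/2}$ with $0\preceq h_i\preceq1$ in $D$. Put
\[
q_i=\mathbf 1[h_i\ge\beta],\qquad\Omega_i'=w_i^{1/2}q_iw_i^{1/2}.
\]
Then $\Omega_i'\preceq w_i$ and $\beta\Omega_i'\preceq\Omega_i$. Let $\pi_i=p_i\wedge(1-q_i)$, and apply~\eqref{eq:mix} with $f=\frac18w_i^{-1/2}\pi_iw_i^{-1/2}$, where the inverse is taken on the range of $p_i$. This gives
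\[
\tr(\pi_i)\tr(w_ig_i)\le\beta+8\eta' .
\]
Some index $i$, which may be random, has $\tr(w_ig_i)\ge0.002$. For that index $\tr\pi_i\le0.01$, provided $\eta'$ is small. By~\eqref{eq:rank}, $\tr q_i\ge0.58$, and
\[
\tr\Omega_i'\ge\tfrac18\tr(p_iq_i)\ge\tfrac18(0.59+0.58-1)>0.021 .
\]
Let $g'$ be the tuple produced by $(\Omega_i')$. Then $\mathcal Tg\succeq\beta g'$. By~\eqref{eq:junc}, $g'$ is admissible and $\mathcal E(g')\ge0.02$.

To conclude, note that $M_i^{-1}\succeq(k/K)g_i^0$, where $g^0_i=\mathbf 1[M_i\le K/k]$. By~\eqref{eq:loss}, $\tr(w_i(1-g_i^0))\le C/K$. So~\eqref{eq:rank} gives $\mathcal E(g^0)\ge0.02$ for a large constant $K$. By~\eqref{eq:energy}, the energy stays above $0.01$ for $ck$ applications of $\mathcal T$. We then restore it as above, and repeat. Thus the tuple in~\eqref{eq:norm} dominates $ck\exp(-C\ell/k)$ times an admissible tuple of energy at least $0.01$. Inequality~\eqref{eq:euc} supplies the second factor $ck$. \qed

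\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Lower bound.} Take $\eta$ from Lemma~\ref{lem:long}, and set $\theta=2^{-C_\eta b}$. In the instance of Section~\ref{sub:inst}, the squared norm of $(x,(y_i),(z_i))$ is at most
\[
C\Big(\norm x^2+\sum_i\norm{y_i-Y_ix}^2+\sum_i\norm{z_i-X_i^Ty_i}^2\Big).
\]
So the spectrum of the aggregate Hessian lies in $[c\theta^2\lambda,C]$. Choose $k=c_0\theta\sqrt\kappa$ with $c_0$ small. Then $k\ge k_0$, because $1\le b\le c\log\kappa$. Rescale the costs so that $I\preceq\nabla^2f\preceq\kappa I$. Take the largest admissible $n$ with $42n\le d$. Give the remaining coordinates the cost $\frac12\norm\cdot^2$, and give the remaining agents the cost zero.

By~\eqref{eq:mp}, $e^TRe\le Ck$ with probability tending to $1$. Multiply the linear term by a number $\nu$ chosen so that $f(0)-f(x^*)=c\,e^TRe/k$. Then Assumption~\ref{as:1} holds with probability tending to $1$. By~\eqref{eq:red}, a point whose $x$-component is $\nu\hat x$ has optimality gap at least $ck^{-3}\norm{\hat x-Re}^2$.

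Suppose that $T$ iterations suffice for infinitely many $d$, and work along these dimensions. After projecting $\hat x$ onto the ball of radius $1/\lambda$, which contains $Re$, we have
\[
\lim\E\norm{\hat x-Re}^2\le C\epsilon k^3 .
\]
Regard each team, together with its private coins, as one player. Each iteration is simulated by five turns. Let $D$ be the algebra given by Theorem~\ref{thm:red}. By its first two statements and Lemma~\ref{lem:gen}, the hypotheses of Lemma~\ref{lem:long} hold. Therefore
\[
C\epsilon k^3\ge\sum_{\ell>5T}ck^2\exp(-C\ell/k)\ge ck^3\exp(-CT/k).
\]
For small $\epsilon$ this gives $T\ge ck\log(1/\epsilon)$. Since $b\ge1$, this is at least $2^{-Cb}\sqrt\kappa\log(1/\epsilon)$.

\paragraph{Upper bound.} Let $\delta=3\cdot2^{-b}\kappa$. By a volume argument, the symmetric matrices of operator norm at most $\kappa$ have a $\delta$-net with at most $2^{bd(d+1)/2}$ elements. In the first iteration, agent $i$ sends a net point $\hat H^i$ within $\delta$ of its Hessian. The server forms $K=(\sum_i\hat H^i+m\delta I)^{-1}$. With $H=\nabla^2f$,
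\[
H\preceq K^{-1}\preceq(1+2m\delta)H .
\]
The Chebyshev iteration pre-conditioned by $K$ therefore reduces the optimality gap to $\epsilon/2$ in $O(\sqrt{1+m\delta}\,\log(1/\epsilon))$ iterations. Its iterates, and their sensitivity to errors in the gradients, are bounded in terms of $m$, $\kappa$ and $\epsilon$ alone. So the gradients can be rounded to $O_{m,\kappa,\epsilon}(d\log d)$ bits in total while keeping the gap below $\epsilon$. For large $d$, each agent sends at most $bd^2$ bits. \qed

\end{document}
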